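\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\RE}{Re}
\def\HH{\mathrm{H}}
\def\UI{\mathrm{ui}}
\def\ext{\mathrm{ext}}
\def\bbC{\mathbb{C}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}
\def\eps{\varepsilon}
\def\ud{\underline{\delta}}
\def\wtd{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Separate Left and Right Bounds in Stewart's Perturbation Theorem for SVD,
with the Exact Threshold for Dominant Subspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
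Stewart's theorem on singular subspaces, in the form given by Li, Truhar, and Zhang,
requires both off-diagonal blocks of the perturbation to be small, under a condition that
involves the unitarily invariant norm in which the conclusion is wanted. This paper
imposes conditions on spectral norms only, and bounds the left and right rotations
separately in every unitarily invariant norm. When all singular values of the leading
diagonal block exceed those of the other, the exact threshold for the two off-diagonal
norms is found. Below it, the first-order bounds hold up to a factor of at most
$1+\sqrt2$. Above it, no bound independent of the dimension is possible. In particular,
one block may be arbitrarily large if the other is smaller than the gap. For interlaced
singular values with a positive gap, a weaker sufficient condition is given, and the
first-order constant $\pi$ of the earlier theorem is reduced to $1.82$. That constant
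cannot be less than $1+\pi/4>1.78$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Stewart \cite[Theorem~6.4]{stew:1973} showed that a block diagonal form of a matrix can be
restored after a small perturbation by small rotations of the left and right bases.
Li, Truhar, and Zhang \cite{litz:2024} carried this result from the Frobenius norm over to
all unitarily invariant norms. The purpose of this paper is to improve their main theorem.

Let $G\in\bbC^{m\times n}$ and $1\le r<\min\{m,n\}$. Suppose that $U=[U_1,U_2]$ and
$V=[V_1,V_2]$ are unitary and $U^{\HH}GV=\diag(G_1,G_2)$, where $G_1$ is $r\times r$.
For $\wtd G=G+E$, write
\begin{equation}\label{eq:M}
M:=U^{\HH}\wtd GV=\begin{bmatrix}A&E_{12}\\E_{21}&B\end{bmatrix},\qquad
A=G_1+E_{11},\quad B=G_2+E_{22}.
\end{equation}
To $\Gamma\in\bbC^{(m-r)\times r}$ attach the unitary matrix
$$
\check U=[\check U_1,\check U_2]
=U\begin{bmatrix}I&-\Gamma^{\HH}\\ \Gamma&I\end{bmatrix}
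\begin{bmatrix}(I+\Gamma^{\HH}\Gamma)^{-1/2}&0\\0&(I+\Gamma\Gamma^{\HH})^{-1/2}\end{bmatrix},
$$
and build $\check V$ in the same way from $V$ and $\Omega\in\bbC^{(n-r)\times r}$.
We call $(\Gamma,\Omega)$ a {\em solution\/} if
\begin{equation}\label{eq:goal}
\check U^{\HH}\wtd G\check V=\diag(\check G_1,\check G_2),\qquad \check G_1\in\bbC^{r\times r}.
\end{equation}
Denote by $\sv(\cdot)$ the multiset of singular values of a matrix, and by
$\sv_{\ext}(\cdot)$ that of the matrix padded with zeros to a square one. Put
\begin{gather*}
\ud=\min_{\mu\in\sv(G_1),\,\nu\in\sv_{\ext}(G_2)}|\mu-\nu|-\|E_{11}\|_2-\|E_{22}\|_2,\\
\eps_1=\|E_{12}\|_2,\qquad \eps_2=\|E_{21}\|_2,\qquad \eps=\max\{\eps_1,\eps_2\}.
\end{gather*}
A unitarily invariant norm $\|\cdot\|_{\UI}$ gives two norms on pairs of matrices:
\begin{subequations}\label{eq:pair}
\begin{align}
\|(X,Y)\|&=\|\diag(X,Y)\|_{\UI},\label{eq:pair-1}\\
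\|(X,Y)\|&=\max\{\|X\|_{\UI},\|Y\|_{\UI}\}.\label{eq:pair-2}
\end{align}
\end{subequations}
The central assertion of \cite{litz:2024}, with its leading factor simplified, is as follows.

\begin{theorem}[{\cite[Theorem~3.1]{litz:2024}}]\label{thm:LTZ}
Let $c=1$ if $\sigma_{\min}(G_1)>\sigma_{\max}(G_2)$, or if \eqref{eq:pair-1} is used with
the Frobenius norm. Otherwise let $c=\pi/2$ for \eqref{eq:pair-1} and $c=\pi$ for
\eqref{eq:pair-2}. If
\begin{equation}\label{eq:LTZ-cond}
\ud>0\quad\mbox{and}\quad
\kappa_2:=c^2\eps\,\|(E_{21},E_{12}^{\HH})\|/\ud^2<1/4,
\end{equation}
then there is a solution with
\begin{equation}\label{eq:LTZ-bd}
\|(\Gamma,\Omega)\|\le\frac2{1+\sqrt{1-4\kappa_2}}\cdot\frac{c\,\|(E_{21},E_{12}^{\HH})\|}{\ud}.
\end{equation}
\end{theorem}

This theorem has three limitations. First, condition \eqref{eq:LTZ-cond} depends on the
norm, and for the trace norm, say, it tightens as the rank of the perturbation grows.
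Second, it forces $\eps<\ud/2$ even when one off-diagonal block vanishes, and
\eqref{eq:LTZ-bd} does not distinguish $\Gamma$ from $\Omega$. Third, the constant $\pi$ is
far from the best one.

Some of this can be remedied by known results. Cai and Zhang \cite{cazh:2018} bound the
{\em sines\/} of the left and right angles separately, for dominant subspaces and in the
spectral and Frobenius norms, under a condition on $\min\{\eps_1,\eps_2\}$; see also
\cite{domo:2002,lywa:2020}. One can also apply the theory of off-diagonal Hermitian
perturbations to
\begin{equation}\label{eq:dil}
\cM=\begin{bmatrix}0&M\\M^{\HH}&0\end{bmatrix}.
\end{equation}
If $\sigma_{\min}(G_1)>\sigma_{\max}(G_2)$, this gives a solution for $\eps<\sqrt2\,\ud$
\cite{komm:2005}, with bounds in the spectral norm \cite{almo:2012} and in all unitarily
invariant norms \cite{bamo:2026}. For interlaced singular values it gives one for
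$\eps<0.694\,\ud$ \cite{seel:2016}. These Hermitian conditions see only the larger of
$\eps_1$ and $\eps_2$.

We keep the two norms apart. Suppose first that
$\sigma_{\min}(A)\ge\alpha>\beta\ge\|B\|_2$. Theorem~\ref{thm:dom} gives a solution, and
separate bounds on $\Gamma$ and $\Omega$ in every unitarily invariant norm, whenever
\begin{equation}\label{eq:eta}
\eta^2:=\min_{0\le\tau\le1}\Big[(1-\tau)^2\eps_1^2
+2\frac\beta\alpha\,\tau(1-\tau)\eps_1\eps_2+\tau^2\eps_2^2\Big]
\end{equation}
is less than $\alpha^2-\beta^2$. Theorem~\ref{thm:opt} shows that this threshold is exact
for all values of the four parameters. For interlaced singular values with $\ud>0$,
Theorem~\ref{thm:int} gives a solution and separate bounds whenever
\begin{equation}\label{eq:rho}
\rho:=\frac1{2\ud^2}\sqrt{\big(\ud^2+(\eps_1+\eps_2)^2\big)\big(\ud^2+(\eps_1-\eps_2)^2\big)}
\end{equation}
is less than $1$, with first-order coefficients $1$ and $0.82$. We do not determine the
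exact threshold in the interlaced case when $\eps_1\ne\eps_2$.

Section~\ref{sec:prelim} prepares the tools, among them a new bound for coupled Sylvester
equations. The theorems are proved in Section~\ref{sec:main} and compared with earlier
ones in Section~\ref{sec:disc}. Section~\ref{sec:concl} lists what remains open.

\smallskip\noindent
{\bf Notation}.
$X^{\HH}$ is the conjugate transpose of $X$, $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ are its
singular values, and $X\circ Y$ is the entrywise product. For a vector, $\|x\|$ is the
Euclidean norm, and $(x;y)$ is $x$ stacked on $y$. A unitarily invariant norm is understood
to apply to matrices of all sizes and to be unchanged by padding with zeros.

\section{Preliminaries}\label{sec:prelim}
We need four lemmas. The first collects known facts. The second is an auxiliary version of
the $\tan2\theta$ theorem of Davis and Kahan \cite{daka:1970} for several gaps. The last
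two concern the linearized problem.

\begin{lemma}\label{lm:known}
{\rm (a) \cite[Section~5.6]{hojo:1991}} If $K_{ij}=\langle x_j,y_i\rangle$ for vectors in a
Hilbert space with $\|x_j\|\le a$ and $\|y_i\|\le b$, then
$\|K\circ S\|_{\UI}\le ab\,\|S\|_{\UI}$.

{\rm (b) \cite[Theorem~3.3.14]{hojo:1991}}
$\sum_{i\le k}\sigma_i(XY)\le\sum_{i\le k}\sigma_i(X)\sigma_i(Y)$ for every $k$.

{\rm (c) \cite{daka:1970}} Let a self-adjoint operator on a finite dimensional inner
product space be positive definite on a subspace $\cP$ and negative definite on
$\cP^\perp$. If $Q$ is its spectral projector for the positive eigenvalues, then
$\|Qx\|^2\ge\|x\|^2/2$ for all $x\in\cP$.
\end{lemma}

\begin{lemma}\label{lm:gaps}
Let $L_0$ and $L$ be Hermitian with $\|L-L_0\|_2\le\rho<1$. Let $t_1<\dots<t_k$, $k\ge1$,
satisfy $t_{j+1}-t_j\ge2$, and suppose that $L_0$ has no eigenvalue in any
$(t_j-1,t_j+1)$. Put $s(\lambda)=(-1)^{\#\{j\,:\,t_j<\lambda\}}$, $J=s(L_0)$, and $K=s(L)$.
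Then, for all $x$,
$$
\RE\,(Jx)^{\HH}Kx\ge\|x\|^2\cos\psi,\qquad \psi:=\arctan\frac{\|JL-LJ\|_2}{1-\rho^2}.
$$
\end{lemma}

\begin{proof}
Let $R_j=(L-t_jI)^{-1}$, $F=\sum_j(-1)^jR_j$, and $\gamma=(1-\rho^2)/2$. Since
$$
s(\lambda)\sum_j\frac{(-1)^j}{\lambda-t_j}
=\int_{\{t\,:\,s(t)\ne s(\lambda)\}}\frac{dt}{(\lambda-t)^2}>0,
$$
the matrix $KF=FK$ is positive definite. We claim that
\begin{equation}\label{eq:F}
\pm x^{\HH}Fx\ge\gamma\sum_j\|R_jx\|^2\qquad\mbox{if } Jx=\pm x.
\end{equation}
Let $\omega(t)=x^{\HH}(L_0-tI)^{-1}x$, the inverse being taken on the eigenspace of $J$
that contains $x$. This function is defined and nondecreasing on each of the intervals
$(t_j,t_{j+1})$ on which $s=\mp1$, where $t_0=-\infty$ and $t_{k+1}=\infty$. It tends to
$0$ at infinity.

Consider a finite left endpoint $t_j$ of such an interval. Put $T=L_0-(t_j+1)I$,
$W=L-L_0$, and $w=R_jx$, and let $Tu=x$. Then $e:=(I+W)w=T(u-w)$. As $T$ has no eigenvalue
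in $(-2,0)$, the matrix $T+T^2/2$ is positive semidefinite. Hence
\begin{align*}
\omega(t_j+1)-x^{\HH}R_jx&=u^{\HH}e=w^{\HH}e+(u-w)^{\HH}T(u-w)\\
&\ge w^{\HH}e-\tfrac12\|e\|^2=\tfrac12\big(\|w\|^2-\|Ww\|^2\big)\ge\gamma\|R_jx\|^2.
\end{align*}
The same argument for $-L_0$ and $-L$ gives, at a finite right endpoint,
$$
x^{\HH}R_{j+1}x-\omega(t_{j+1}-1)\ge\gamma\|R_{j+1}x\|^2.
$$
Add these inequalities over all the intervals and use
$\omega(t_j+1)\le\omega(t_{j+1}-1)$. Every $t_j$ is an endpoint exactly once, so
\eqref{eq:F} follows.

By the CS decomposition, the space is an orthogonal sum of subspaces of dimension one or
two that are invariant under $J$ and $K$. On those of dimension one, $J$ and $K$ both equal
the sign of $x^{\HH}Fx$, so $JK=1$. Each of the others has an orthonormal basis $x,y$ in
which
$$
J=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
K=\begin{bmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{bmatrix},\qquad 0<\phi<\pi,
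$$
so that the Hermitian part of $JK$ is $(\cos\phi)I$. The compression of $F$ to this plane
commutes with $K$, and thus equals $aI+bK$. Here $b>0$ because $KF$ is positive definite.
Put $\Sigma=\sum_j(\|R_jx\|^2+\|R_jy\|^2)$. From \eqref{eq:F} and from
$2y^{\HH}R_jx=(R_jy)^{\HH}(JL-LJ)R_jx$ we get
$$
2b\cos\phi=x^{\HH}Fx-y^{\HH}Fy\ge\gamma\Sigma,\qquad
2b\sin\phi=2y^{\HH}Fx\le\tfrac12\|JL-LJ\|_2\,\Sigma.
$$
Therefore $\phi\le\psi$.
\end{proof}

For two real sets at distance $\delta$, entrywise multiplication by $1/(\mu-\nu)$ has norm
at most $\pi/(2\delta)$ \cite{bhdm:1983}, and $\pi/2$ is best possible \cite{mcea:1993}.
The kernel that arises in the SVD does not need this factor.

\begin{lemma}\label{lm:mult}
Let $\mu_j,\nu_i\ge0$ with $|\mu_j-\nu_i|\ge\delta>0$ for all $i,j$, and let
$K_{ij}=\mu_j/(\mu_j^2-\nu_i^2)$. Then $\|K\circ S\|_{\UI}\le\|S\|_{\UI}/\delta$.
If all $\nu_i\ge\delta$, then $\|K\circ S\|_{\UI}\le0.82\,\|S\|_{\UI}/\delta$.
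\end{lemma}

\begin{proof}
Scale so that $\delta=1$. We start from the Fourier method of \cite{bhdm:1983} with the
extremal function of Sz.-Nagy \cite{nagy:1953}, and then modify the factorization that it
produces.

{\em Step 1: two transforms.} For $t>0$ let
$$
f(t)=\sin t\int_0^\infty e^{-ty}\tanh\frac{\pi y}2\,dy,
$$
so that $|f(t)|\le\min\{1,\pi/(2t^2)\}$, and put
$$
g(x)=\int_0^\infty f(t)\sin xt\,dt,\qquad \varphi(x)=\int_0^\infty|f(t)|\cos xt\,dt.
$$
Below, $k$ runs over the positive odd integers. Integrating first in $t$, and then using
$\tanh(\pi y/2)=\frac4\pi\sum_k y/(y^2+k^2)$, we find for $x\ge0$
\begin{align*}
g(x)&=\frac12\int_0^\infty\Big[\frac y{y^2+(x-1)^2}-\frac y{y^2+(x+1)^2}\Big]\tanh\frac{\pi y}2\,dy\\
&=\sum_k\Big[\frac1{k+|x-1|}-\frac1{k+x+1}\Big].
\end{align*}
Thus $g(x)=1/x$ for $|x|\ge1$, while
\begin{equation}\label{eq:g}
0\le g(x)=\sum_{j\ge1}\frac{2x}{4j^2-x^2}=\frac1x-\frac\pi2\cot\frac{\pi x}2\le x
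\qquad(0<x\le1).
\end{equation}
The boundedly convergent series $\sgn(\sin t)=\frac4\pi\sum_k(\sin kt)/k$ gives
$\varphi(x)=\frac2\pi\sum_k[g(k+x)+g(k-x)]/k$. Write $x=\ell+s$ with $\ell\ge1$ odd and
$|s|\le1$. By \eqref{eq:g} and $\sum_k(k^2-x^2)^{-1}=\frac\pi{4x}\tan\frac{\pi x}2$,
\begin{equation}\label{eq:phi}
\varphi(\ell+s)=\frac{s\cot(\pi s/2)}{\ell(\ell+s)},
\end{equation}
with limits taken at the integers. Consequently $\varphi(0)=\pi/2$, $\varphi(2)=0$,
$\varphi(x)\ge\varphi(x+2)\ge0$ for $x\ge0$, and $\varphi(x)\le1/(3\pi)$ for $x\ge2$.

Euler's products give $s\cot(\pi s/2)=(1-s^2)w(s^2)$, where
$$
w(u)=\frac2\pi\prod_{j\ge1}\frac{1-u/(2j+1)^2}{1-u/(2j)^2}.
$$
Each factor has nonnegative Taylor coefficients, so $w$ is convex on $[0,1]$. Moreover
$w(0)=2/\pi$, $w(1)=\pi/4$, and
$w'(1)/w(1)=\sum_j\big[\frac1{4j^2-1}-\frac1{4j(j+1)}\big]=\frac14$.
The tangent at $1$ and the chord, whose slope exceeds $1/8$, yield
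\begin{equation}\label{eq:w}
\frac\pi{16}(3+u)\le w(u)\le\frac\pi4-\frac{1-u}8\qquad(0\le u\le1).
\end{equation}

{\em Step 2: all $\nu_i\ge1$.} In $L^2((0,\infty),|f|\,dt)$ take
$x_\mu=\sgn(\sin t)\sin\mu t$ and $y_\nu=\cos\nu t$. Then
\begin{gather*}
\langle x_\mu,y_\nu\rangle=\tfrac12[g(\mu+\nu)+g(\mu-\nu)],\\
\langle x_\mu,x_{\mu'}\rangle=\tfrac12[\varphi(\mu-\mu')-\varphi(\mu+\mu')],\qquad
\langle y_\nu,y_{\nu'}\rangle=\tfrac12[\varphi(\nu-\nu')+\varphi(\nu+\nu')].
\end{gather*}
So $K_{ij}=\langle x_{\mu_j},y_{\nu_i}\rangle$ and $\|x_\mu\|^2\le\frac\pi4$, and
$\|y_\nu\|^2\le\frac\pi4+\frac1{6\pi}$ for $\nu\ge1$. The product of these two bounds is
less than $0.82^2$, and Lemma~\ref{lm:known}(a) applies.

{\em Step 3: some $\nu_i<1$.} Now all $\mu_j\ge1$. Put $a_\nu=\langle x_1,y_\nu\rangle$
and $b_\nu=\frac2\pi\varphi(\nu)$, add one coordinate to the space, and define
$$
x'_\mu=(x_\mu-x_1/\mu;\ 1/\mu),\qquad y'_\nu=(y_\nu-b_\nu y_0;\ a_\nu).
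$$
For $\mu\ge1$ the vector $x_\mu-x_1/\mu$ is orthogonal to $y_0$, so
$\langle x'_\mu,y'_\nu\rangle=\langle x_\mu,y_\nu\rangle$. It remains to show that
$\|x'_\mu\|\le1$ for $\mu\ge1$ and $\|y'_\nu\|\le1$ for $\nu\ge0$.

We have
$$
\|x'_\mu\|^2\le\frac\pi4+\frac{1+\pi/4}{\mu^2}-\frac{\varphi(\mu-1)-\varphi(\mu+1)}\mu.
$$
For $\mu\ge3$ the first two terms add up to less than $1$, which suffices. For $\mu=1+z$
with $0\le z\le2$, \eqref{eq:phi} gives
$\varphi(\mu-1)-\varphi(\mu+1)=\frac{2(2-z)(3+z)}{3(2+z)}\,w((1-z)^2)$.
By \eqref{eq:w} and $1-\pi/4>\pi/16$,
\begin{align*}
\mu^2(1-\|x'_\mu\|^2)
&\ge\frac\pi{16}z(2+z)-\frac\pi2+\frac{\pi(1+z)(2-z)(3+z)(4-2z+z^2)}{24(2+z)}\\
&=\frac{\pi z(2-z)}{24(2+z)}\Big(1-\frac52z+2z^2+z^3\Big)\ge0,
\end{align*}
because $1-\frac52z+2z^2$ has no real zero.

Next, $\|y'_\nu\|^2=\frac\pi4+\frac12\varphi(2\nu)-\frac\pi2b_\nu^2+a_\nu^2$. For $\nu\ge1$
we have $|a_\nu|=\frac12|g(\nu+1)-g(\nu-1)|\le\frac13$, and so
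$\|y'_\nu\|^2\le\frac\pi4+\frac1{6\pi}+\frac19<1$. For $0\le\nu\le1$,
\eqref{eq:g}--\eqref{eq:w} give
\begin{gather*}
0\le a_\nu\le1-\nu+\frac{\nu^2}{2(1+\nu)}\le1-\nu+\frac{\nu^2}2-\frac{\nu^3}8\le b_\nu,\\
\tfrac12\varphi(2\nu)=(1-\nu)\,w((1-2\nu)^2)\le\frac\pi4(1-\nu)-\frac12\nu(1-\nu)^2.
\end{gather*}
With $z=1-\nu$, the first line implies
$a_\nu^2-\frac\pi2b_\nu^2\le-(\frac\pi2-1)z^2$. Hence
$$
\|y'_\nu\|^2-1\le\nu\Big[\frac\pi4-1+\Big(\frac\pi2-1\Big)z-\frac{z^2}2\Big]
\le\nu\Big[\frac\pi4-1+\frac12\Big(\frac\pi2-1\Big)^2\Big]\le0.
$$
Lemma~\ref{lm:known}(a) completes the proof.
\end{proof}

\begin{lemma}\label{lm:sylv}
Let $A$ be square, let $\sv(A)$ and $\sv_{\ext}(B)$ be at distance at least $\delta>0$, and let
\begin{equation}\label{eq:sylv}
XA-BY=S,\qquad YA^{\HH}-B^{\HH}X=T.
\end{equation}
Put $(k_1,k_2)=(1,0.82)$ if $\sigma_{\min}(A)\ge\delta$, and $(k_1,k_2)=(0.82,1)$
otherwise. Then
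$$
\|X\|_{\UI}\le\frac{k_1\|S\|_{\UI}+k_2\|T\|_{\UI}}\delta,\qquad
\|Y\|_{\UI}\le\frac{k_2\|S\|_{\UI}+k_1\|T\|_{\UI}}\delta.
$$
\end{lemma}

\begin{proof}
After padding with zeros and changing bases, $A=\diag(\mu_j)$ and $B=\diag(\nu_i)$ are
square and nonnegative. Then
$$
X_{ij}=\frac{\mu_jS_{ij}+\nu_iT_{ij}}{\mu_j^2-\nu_i^2},\qquad
Y_{ij}=\frac{\nu_iS_{ij}+\mu_jT_{ij}}{\mu_j^2-\nu_i^2}.
$$
If some $\mu_j<\delta$, then all $\nu_i\ge\delta$. Apply Lemma~\ref{lm:mult} as it stands,
and again with the two sets interchanged.
\end{proof}

\section{Main Results}\label{sec:main}
A pair $(\Gamma,\Omega)$ is a solution if and only if the column spaces $\cU$ of
$\big[\begin{smallmatrix}I\\ \Gamma\end{smallmatrix}\big]$ and $\cV$ of
$\big[\begin{smallmatrix}I\\ \Omega\end{smallmatrix}\big]$ satisfy $M\cV\subseteq\cU$ and
$M^{\HH}\cU\subseteq\cV$. In terms of the orthogonal projectors $P$ and $Q$ onto $\cU$ and
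$\cV$, this says
\begin{equation}\label{eq:PM}
PM=MQ.
\end{equation}
An $r$-dimensional subspace $\cU$ is such a column space exactly when no nonzero vector
$(w;0)$, $w\in\bbC^r$, is orthogonal to it. In that case $\|\Gamma\|_2$ is the tangent of
the largest canonical angle between $\cU$ and the space of these vectors. Instead of using
a fixed point argument as in \cite{litz:2024,stew:1973}, we select singular subspaces of
$M$ and prove that they have this form.

We begin with the dominant case,
\begin{equation}\label{eq:dom}
\sigma_{\min}(A)\ge\alpha>\beta\ge\|B\|_2.
\end{equation}
{\em In all proofs for this case we scale $M$ so that $\alpha=1$.} Let $\tau$ attain the
minimum in \eqref{eq:eta}, and put $p=(1-\tau)\eps_1$ and $q=\tau\eps_2$, so that
$\eta^2=p^2+2\beta pq+q^2$. The numbers $\eps_1(p+\beta q)$ and $\eps_2(q+\beta p)$,
averaged with weights $1-\tau$ and $\tau$, give $\eta^2$. The second minus the first is
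half the derivative of the function being minimized. So, whether or not $\tau$ is an
endpoint,
\begin{subequations}\label{eq:kkt}
\begin{gather}
\eps_1(p+\beta q)\ge\eta^2,\qquad \eps_2(q+\beta p)\ge\eta^2,\label{eq:kkt-1}\\
p(p+\beta q)=(1-\tau)\eta^2,\qquad q(q+\beta p)=\tau\eta^2.\label{eq:kkt-2}
\end{gather}
Multiplying the last two equations and using $(p+\beta q)(q+\beta p)\ge\beta\eta^2$, we get
\begin{equation}\label{eq:kkt-3}
\beta pq\le\tau(1-\tau)\eta^2,
\end{equation}
\end{subequations}
which also holds when $\eta=0$, since then $p=q=0$.

\begin{lemma}\label{lm:sep}
Assume \eqref{eq:dom} with $\alpha=1$, and let $\sqrt{\beta^2+\eta^2}<\lambda<1$. Then
$\cM-\lambda I$ is negative definite on the subspace $\cN_\tau$ of all vectors $(u;v)$ with
$$
u=((1-\tau)Az;\,u_2),\qquad v=(-\tau z;\,v_2),
$$
where $z$, $u_2$, and $v_2$ are arbitrary. Moreover $\sigma_r(M)\ge1$ and
$\sigma_{r+1}(M)\le\sqrt{\beta^2+\eta^2}$.
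\end{lemma}

\begin{proof}
Let $\xi=\|Az\|$ and $\zeta=\|z\|$, so that $\xi\ge\zeta$. We have
\begin{align*}
&\lambda(\|u\|^2+\|v\|^2)-2\RE u^{\HH}Mv
\ge\lambda(1-\tau)^2\xi^2+\lambda\tau^2\zeta^2+2\tau(1-\tau)\xi^2\\
&\qquad+\Big[\lambda\|u_2\|^2+\lambda\|v_2\|^2-2\beta\|u_2\|\|v_2\|
-2p\xi\|v_2\|-2q\zeta\|u_2\|\Big].
\end{align*}
Minimizing over $\|u_2\|$ and $\|v_2\|$ shows that the bracket is at least
$-D/(\lambda^2-\beta^2)$, where, by \eqref{eq:kkt-2} and \eqref{eq:kkt-3},
\begin{align*}
D&=\lambda(p^2\xi^2+2\beta pq\,\xi\zeta+q^2\zeta^2)+2(1-\lambda)\beta pq\,\xi\zeta\\
&\le\eta^2\big[\lambda(1-\tau)\xi^2+\lambda\tau\zeta^2+2(1-\lambda)\tau(1-\tau)\xi^2\big].
\end{align*}
Since $\eta^2<\lambda^2-\beta^2$, it follows that
$$
\lambda(\|u\|^2+\|v\|^2)-2\RE u^{\HH}Mv\ge\lambda\tau(1-\tau)(\xi^2-\zeta^2)\ge0.
$$
This holds for slightly smaller $\lambda$ as well, which gives definiteness. As $\cN_\tau$
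has codimension $r$, the $(r+1)$st largest eigenvalue of $\cM$, namely $\sigma_{r+1}(M)$,
is less than $\lambda$. Now let $\lambda$ decrease to $\sqrt{\beta^2+\eta^2}$. Finally,
$\sigma_r(M)\ge\sigma_r(A)\ge1$ because $A$ is a submatrix of $M$.
\end{proof}

The next lemma keeps our bounds finite as the gap between $\sigma_r(M)$ and
$\sigma_{r+1}(M)$ closes.

\begin{lemma}\label{lm:low}
Assume \eqref{eq:dom} with $\alpha=1$, and $\beta^2+\eta^2<1$. Let $P$ and $Q$ project onto
the left and right singular subspaces $\cU$ and $\cV$ for the $r$ largest singular values
of $M$. Then
$$
\|M^{\HH}P(w;0)\|\ge(\sqrt2-1)\|w\|\qquad\mbox{for all }w\in\bbC^r.
$$
\end{lemma}

\begin{proof}
Fix $\lambda$ as in Lemma~\ref{lm:sep}. Negative definiteness on $\cN_\tau$ persists under
a small change of $\tau$, so here we may assume $0<\tau<1$. Give $\bbC^{m+n}$ the inner
product with matrix $W=\diag(\tau I_m,(1-\tau)I_n)$. In it, $W^{-1}(\cM-\lambda I)$ is
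self-adjoint, and the orthogonal complement of $\cN_\tau$ is
$$
\cP=\{(\hat w;\hat z)\,:\,w\in\bbC^r\},\qquad \hat w=(w;0),\quad \hat z=(A^{\HH}w;0).
$$
On $\cP$ the quadratic form of this operator is
$2\|A^{\HH}w\|^2-\lambda(\|w\|^2+\|A^{\HH}w\|^2)$, which is positive for $w\ne0$. The
subspaces $\cU\oplus\cV$ and $\cU^\perp\oplus\cV^\perp$ are invariant under both $W$ and
$\cM$, and the form is negative definite on the second. So the eigenvectors with positive
eigenvalues lie in $\cU\oplus\cV$, and Lemma~\ref{lm:known}(c) yields
\begin{equation}\label{eq:half}
\tau\|P\hat w\|^2+(1-\tau)\|Q\hat z\|^2
\ge\tfrac12\big(\tau\|\hat w\|^2+(1-\tau)\|\hat z\|^2\big).
\end{equation}

Let $\|w\|=1$ and $\mu=\|M^{\HH}P\hat w\|=\|QM^{\HH}\hat w\|$. If $\|P\hat w\|^2\ge1/2$,
then $\mu\ge1/\sqrt2$ and we are done. Otherwise \eqref{eq:half} gives
$\|Q\hat z\|\ge\|\hat z\|/\sqrt2$. The unit vector $e=(e_1;e_2)=Q\hat z/\|Q\hat z\|$ then
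satisfies $e^{\HH}\hat z\ge\|\hat z\|/\sqrt2\ge1/\sqrt2$, and hence $\|e_2\|\le1/\sqrt2$.
As $e\in\cV$,
$$
\mu\ge|e^{\HH}M^{\HH}\hat w|=|e^{\HH}\hat z+e_2^{\HH}E_{12}^{\HH}w|
\ge(1-\|E_{12}^{\HH}w\|)/\sqrt2.
$$
On the other hand, $\sigma_{r+1}(M)<1$ implies
$$
\mu^2=\|A^{\HH}w\|^2+\|E_{12}^{\HH}w\|^2-\|M^{\HH}(I-P)\hat w\|^2\ge\|E_{12}^{\HH}w\|^2.
$$
Thus $\sqrt2\,\mu\ge1-\mu$.
\end{proof}

We can now state the first main result.

\begin{theorem}\label{thm:dom}
Let $M$ be as in \eqref{eq:M}, assume \eqref{eq:dom}, and define $\eta$ by \eqref{eq:eta}. If
\begin{equation}\label{eq:dom-cond}
\kappa:=\frac{\eta^2}{\alpha^2-\beta^2}<1,
\end{equation}
then there is a solution $(\Gamma,\Omega)$ with the following properties.
\begin{enumerate}
\item[\rm(a)] $\check G_1$ carries the $r$ largest singular values of $\wtd G$, and
$$
\sigma_{\min}(\check G_1)\ge\alpha>\sqrt{\beta^2+\eta^2}\ge\sigma_{\max}(\check G_2).
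$$
\item[\rm(b)] With $\chi(\kappa)=\min\{1/(1-\kappa),\,1+\sqrt2\}$, for every unitarily
invariant norm,
\begin{subequations}\label{eq:dom-bd}
\begin{align}
\|\Gamma\|_{\UI}&\le\chi(\kappa)\,
\frac{\alpha\|E_{21}\|_{\UI}+\beta\|E_{12}\|_{\UI}}{\alpha^2-\beta^2},\label{eq:dom-bd-1}\\
\|\Omega\|_{\UI}&\le\chi(\kappa)\,
\frac{\alpha\|E_{12}\|_{\UI}+\beta\|E_{21}\|_{\UI}}{\alpha^2-\beta^2}.
\end{align}
\end{subequations}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\cU$ and $\cV$ as in Lemma~\ref{lm:low}. By that lemma no nonzero $(w;0)$ is
orthogonal to $\cU$, so $\Gamma$ exists. Passing from $M$ to $M^{\HH}$ leaves $\eta$
unchanged, so $\Omega$ exists too, and in (b) only \eqref{eq:dom-bd-1} needs a proof.
Item (a) follows from Lemma~\ref{lm:sep}. Recall that $\alpha=1$, and put
$\ell=\|E_{21}\|_{\UI}+\beta\|E_{12}\|_{\UI}$.

Let $X=\big[\begin{smallmatrix}X_1\\X_2\end{smallmatrix}\big]=U^{\HH}\check U_1$ and
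$Y=\big[\begin{smallmatrix}Y_1\\Y_2\end{smallmatrix}\big]=V^{\HH}\check V_1$.
The second block rows of $MY=X\check G_1$ and $M^{\HH}X=Y\check G_1^{\HH}$ give, as in
Wedin's argument \cite{wedi:1972},
\begin{align*}
\|X_2\|_{\UI}\le\|X_2\check G_1\|_{\UI}&\le\|E_{21}\|_{\UI}+\beta\|Y_2\|_{\UI},\\
\|Y_2\|_{\UI}\le\|Y_2\check G_1^{\HH}\|_{\UI}&\le\|E_{12}\|_{\UI}+\beta\|X_2\|_{\UI}.
\end{align*}
Hence $\|X_2\check G_1\|_{\UI}\le\ell/(1-\beta^2)$. Since
$\|(X_1\check G_1)^{\HH}w\|=\|M^{\HH}P(w;0)\|$, Lemma~\ref{lm:low} gives
$\|(X_1\check G_1)^{-1}\|_2\le1+\sqrt2$. As $\Gamma=(X_2\check G_1)(X_1\check G_1)^{-1}$,
this proves \eqref{eq:dom-bd-1} with the factor $1+\sqrt2$.

For the other factor, put $H=AA^{\HH}+E_{12}E_{12}^{\HH}$,
$N=(I+\Gamma\Gamma^{\HH})^{1/2}$, and $\Lambda=\check G_2\check G_2^{\HH}$. The first
block row of $MM^{\HH}(U^{\HH}\check U_2)=(U^{\HH}\check U_2)\Lambda$ can be written as
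\begin{equation}\label{eq:Gamma}
\Gamma^{\HH}=H^{-1}\big(AE_{21}^{\HH}+E_{12}B^{\HH}+\Gamma^{\HH}N^{-1}\Lambda N\big).
\end{equation}
Here $\|H^{-1}\|_2\le1$ and $\|H^{-1}A\|_2\le\|H^{-1/2}\|_2\|H^{-1/2}A\|_2\le1$. We treat
the last term as in \cite{naka:2012}. Because
$\sigma_i(\Gamma^{\HH}N^{-1})\,\sigma_i(N)=\sigma_i(\Gamma)$, Lemma~\ref{lm:known}(b) and
Ky Fan's dominance theorem give
$\|\Gamma^{\HH}N^{-1}\Lambda N\|_{\UI}\le\|\Lambda\|_2\|\Gamma\|_{\UI}$. So
\eqref{eq:Gamma} implies
$$
\|\Gamma\|_{\UI}\le\ell+(\beta^2+\eta^2)\|\Gamma\|_{\UI},
$$
which is \eqref{eq:dom-bd-1} with the factor $1/(1-\kappa)$.
\end{proof}

In terms of the quantities in Theorem~\ref{thm:LTZ} we obtain the following.

\begin{corollary}\label{cor:dom}
Suppose $\sigma_{\min}(G_1)>\sigma_{\max}(G_2)$, $\ud>0$, and
$$
\kappa_0:=\frac{\eps_1^2\eps_2^2}{\ud^2(\eps_1^2+\eps_2^2)}<1,
$$
where $\kappa_0=0$ if $\eps=0$. Then there is a solution such that, in both norms
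\eqref{eq:pair},
$$
\|(\Gamma,\Omega)\|\le\chi(\kappa_0)\,\|(E_{21},E_{12}^{\HH})\|/\ud.
$$
The condition $\kappa_0<1$ holds in particular if $\min\{\eps_1,\eps_2\}\le\ud$.
\end{corollary}

\begin{proof}
Take $\alpha=\sigma_{\min}(G_1)-\|E_{11}\|_2$ and $\beta=\sigma_{\max}(G_2)+\|E_{22}\|_2$,
so that $\alpha-\beta=\ud$. The bracket in \eqref{eq:eta} is at most
$(1+\beta/\alpha)[(1-\tau)^2\eps_1^2+\tau^2\eps_2^2]$, whose minimum is
$(1+\beta/\alpha)\kappa_0\ud^2$. Hence $\kappa\le\kappa_0\ud/\alpha\le\kappa_0$. For
\eqref{eq:pair-2} the bound is now immediate from \eqref{eq:dom-bd}. For
\eqref{eq:pair-1} it suffices to consider the Ky Fan norms $\|\cdot\|_{(k)}$, for which
$\|\diag(X,Y)\|_{(k)}=\max_{i+j=k}(\|X\|_{(i)}+\|Y\|_{(j)})$. Add the bounds
\eqref{eq:dom-bd} for $\|\Gamma\|_{(i)}$ and $\|\Omega\|_{(j)}$.
\end{proof}

Beyond the threshold \eqref{eq:dom-cond} all solutions can be large, including those that
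do not belong to the $r$ largest singular values.

\begin{theorem}\label{thm:opt}
Let $\alpha>\beta\ge0$ and $\eps_1,\eps_2\ge0$ be any numbers for which \eqref{eq:eta}
gives $\eta^2>\alpha^2-\beta^2$. For every integer $N\ge2$ there is a matrix $M$ of order
$2N$, partitioned as in \eqref{eq:M} with $r=2N-1$, that satisfies \eqref{eq:dom},
$\|E_{12}\|_2\le\eps_1$, and $\|E_{21}\|_2\le\eps_2$, and for which every solution has
$$
\|\Gamma\|_2\ge\sqrt{N-1}\quad\mbox{and}\quad\|\Omega\|_2\ge\sqrt{N-1}.
$$
\end{theorem}

\begin{proof}
Let $\alpha=1$. By \eqref{eq:kkt-1}, the numbers $e_1=\eta^2/(p+\beta q)$ and
$e_2=\eta^2/(q+\beta p)$ satisfy $0<e_i\le\eps_i$. For
$C=\big[\begin{smallmatrix}a&e_1\\-e_2&\beta\end{smallmatrix}\big]$ with $a=1$ we compute
$$
\det(I-C^{\HH}C)=e_1^2e_2^2+2\beta e_1e_2-e_1^2-e_2^2
=e_1^2e_2^2\Big(1-\frac{1-\beta^2}{\eta^2}\Big)>0.
$$
Since $\|C\|_2\ge1$, both singular values $s_1,s_2$ of $C$ exceed $1$. Increase $a$ and
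decrease $e_1,e_2$ slightly, so that this remains true. We have $s_1\ne s_2$, because
$a\ne\beta$ prevents $C$ from being a multiple of a unitary matrix. Write
$$
M_0:=\diag(s_1I_{N-1},s_2I_{N-1},C)=s_1X_1Y_1^{\HH}+s_2X_2Y_2^{\HH},
$$
where $[X_1,X_2]$ and $[Y_1,Y_2]$ are unitary, the first $N-1$ columns of $X_i$ and $Y_i$
are coordinate vectors, and their last columns come from the singular vectors of $C$.

Let $F$ be the unitary Fourier matrix of order $N$, and let $D$ be real diagonal with
distinct entries and trace zero. For small $t>0$ put
$$
M=\sum_{i=1}^2(X_iF)(s_iI+tD)(Y_iF)^{\HH}.
$$
As $FDF^{\HH}$ has zero diagonal, the last diagonal entry of $M$ is still $\beta$. The
constraints on the other three blocks hold strictly for $M_0$, and so they hold for $M$.
The singular values of $M$ are simple, and its singular vectors are the columns of $X_iF$
and $Y_iF$, whose last entries have modulus at most $N^{-1/2}$. For any solution,
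$(-\Gamma^{\HH};1)/\sqrt{1+\|\Gamma\|_2^2}$ is a left singular vector of $M$. Hence
$1+\|\Gamma\|_2^2\ge N$, and likewise for $\Omega$.
\end{proof}

We turn to singular values in arbitrary position. By Weyl's inequality, $\sv(A)$ and
$\sv_{\ext}(B)$ are at distance at least $\ud$.

\begin{theorem}\label{thm:int}
Let $M$ be as in \eqref{eq:M}, and suppose that $\ud>0$ and that $\rho<1$ in
\eqref{eq:rho}. Then there is a solution $(\Gamma,\Omega)$ with the following properties.
\begin{enumerate}
\item[\rm(a)] The singular values of $\check G_1$ are the $\sigma_i(\wtd G)$ for those $i$
with $\sigma_i(\diag(A,B))\in\sv(A)$, and none of them is a singular value of $\check G_2$.
\item[\rm(b)] $\displaystyle\theta:=\max\{\|\Gamma\|_2,\|\Omega\|_2\}
\le\frac{2\eps}{(1-\rho^2)\,\ud}$.
\item[\rm(c)] With $\{k_1,k_2\}=\{1,0.82\}$ as in Lemma~\ref{lm:sylv} for $\delta=\ud$,
for every unitarily invariant norm,
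\begin{subequations}\label{eq:int-bd}
\begin{align}
\|\Gamma\|_{\UI}&\le(1+\|\Gamma\|_2^2)\,\frac{k_1\|E_{21}\|_{\UI}+k_2\|E_{12}\|_{\UI}}{\ud},\\
\|\Omega\|_{\UI}&\le(1+\|\Omega\|_2^2)\,\frac{k_1\|E_{12}\|_{\UI}+k_2\|E_{21}\|_{\UI}}{\ud}.
\end{align}
\end{subequations}
Moreover, with $c$ as in Theorem~\ref{thm:LTZ} except that $\pi$ is replaced by $1.82$
for \eqref{eq:pair-2},
\begin{equation}\label{eq:int-pair}
\|(\Gamma,\Omega)\|\le(1+\theta^2)\,c\,\|(E_{21},E_{12}^{\HH})\|/\ud.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Scale so that $\ud=1$. In Steps 1--3 we assume $m=n$.

{\em Step 1: two shifts.} Let $\cM_0$ be \eqref{eq:dil} formed with $\diag(A,B)$ in place
of $M$, and let $\cE=\cM-\cM_0$. Partition vectors as $(u_1;u_2;v_1;v_2)$ and put
\begin{gather*}
Z_1=\diag(I,-I,I,-I),\qquad Z_2=\diag(I,I,-I,-I),\qquad h=(\eps_1^2-\eps_2^2)/2,\\
L_0=\cM_0-\tfrac12Z_1,\qquad L=\cM-hZ_2.
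\end{gather*}
On the coordinates $(u_1;v_2)$ and $(v_1;u_2)$, the matrix $L-L_0$ splits into
$$
\begin{bmatrix}(\frac12-h)I&E_{12}\\E_{12}^{\HH}&-(\frac12-h)I\end{bmatrix}
\quad\mbox{and}\quad
\begin{bmatrix}(\frac12+h)I&E_{21}^{\HH}\\E_{21}&-(\frac12+h)I\end{bmatrix}.
$$
Their squared norms are $\eps_1^2+(\frac12-h)^2$ and $\eps_2^2+(\frac12+h)^2$, and both
equal $\rho^2$. Thus $\|L-L_0\|_2=\rho$, and in particular $\eps<1$. The same splitting,
together with $4h^2\le2|h|$, gives
\begin{equation}\label{eq:comm}
\big\|\cE-hZ_2+|h|Z_1\big\|_2^2=\max\big\{\eps^2,\ \min\{\eps_1,\eps_2\}^2+4h^2\big\}=\eps^2.
\end{equation}
Since $Z_2$ anticommutes with $\cM$, we have $L^2=\diag(MM^{\HH},M^{\HH}M)+h^2I$. The SVD
of $M$ shows that the eigenvalues of $L$ are $\pm\sqrt{\sigma_i(M)^2+h^2}$.

{\em Step 2: the gaps.} Order $\sv(A)\cup\sv(B)$, and let $g_1,\dots,g_k$ be the midpoints
between neighbors of which one belongs to $A$ and the other to $B$. Put
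$\iota(\lambda)=\#\{j\,:\,g_j<\lambda\}$. Then $\iota$ is odd on the singular values of one
of $A$ and $B$, which we call the {\em odd block}, and even on those of the other.

The eigenvalues of $\cM_0$ are $\pm\sv(A)$ and $\pm\sv(B)$. Exactly one of $g_j$ and $-g_j$
has an eigenvalue from $A$ as its left neighbor and one from $B$ as its right neighbor.
Let $\cT$ be the set of these $k$ points. For $t\in\cT$, the eigenvalues from $A$ avoid
$(t-\frac12,t+\frac32)$ and those from $B$ avoid $(t-\frac32,t+\frac12)$. Passing to $L_0$
lowers the former and raises the latter by $\frac12$. So no eigenvalue crosses $t$, and
$L_0$ has none in $(t-1,t+1)$. Any two points of $\cT$ have an eigenvalue between them,
and so they are at least $2$ apart. Thus Lemma~\ref{lm:gaps} applies to $L_0$, $L$, and
$\cT$. Its function $s$ satisfies
\begin{equation}\label{eq:parity}
s(\lambda)s(-\lambda)=(-1)^{\iota(\lambda)}\qquad(\lambda\ge0,\ \lambda\ne g_1,\dots,g_k).
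\end{equation}

By Weyl's inequality, the $i$th eigenvalues of $L$, $L_0$, and $\cM_0$ lie strictly on the
same side of each $t\in\cT$. The spectra of $L$ and $\cM_0$ are symmetric about $0$, so
for these two matrices the same holds for each $g_j$. That is,
\begin{equation}\label{eq:index}
\iota\big(\sqrt{\sigma_i(M)^2+h^2}\,\big)=\iota\big(\sigma_i(\diag(A,B))\big)
\qquad\mbox{for all }i.
\end{equation}
Hence the singular values of $M$ selected in (a) differ from all the others. Let $\cU$ and
$\cV$ be their singular subspaces, with projectors $P$ and $Q$.

{\em Step 3: the angles.} Let $\Pi$ be the spectral projector of $L$ for the eigenvalues
$\lambda$ with $\iota(|\lambda|)$ odd. By \eqref{eq:index}, $\Pi=\diag(P,Q)$ if the odd
block is $A$, and $\Pi=I-\diag(P,Q)$ otherwise. The matrix $J=s(L_0)=s(\cM_0)$ commutes
with $\cM_0$ and $Z_1$, so \eqref{eq:comm} gives $\|JL-LJ\|_2\le2\eps$.

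Let $x=(u;0)$ be a unit vector, with $u\in\bbC^m$ supported on the rows of the odd block.
By \eqref{eq:parity}, $Jx$ is an odd polynomial in $\cM_0$ applied to $x$, so it has the
form $(0;\ast)$. Also by \eqref{eq:parity}, $K(I-\Pi)$ is a function of $L^2$, so
$K(I-\Pi)x$ has the form $(\ast;0)$. Lemma~\ref{lm:gaps} now gives
$$
\cos\psi\le\RE\,(Jx)^{\HH}Kx=\RE\,(Jx)^{\HH}K\Pi x\le\|\Pi x\|,
\qquad\tan\psi\le\frac{2\eps}{1-\rho^2}.
$$
The same holds for $x=(0;v)$. Two subspaces of equal dimension have the same largest
canonical angle as their orthogonal complements. So, whichever block is odd, $\Gamma$ and
$\Omega$ exist and satisfy (b).

If $m\ne n$, pad $M$ with zeros to a square matrix and apply the above. Then $A$ is the odd
block, and \eqref{eq:index} for the last index gives $\iota(|h|)=0$. Hence the selected
singular values are nonzero, and their singular vectors vanish in the added coordinates.
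Deleting those coordinates proves (a) and (b) for $M$.

{\em Step 4: item {\rm (c)}.} We use the device behind the $\sin2\theta$ theorem
\cite{daka:1970,seel:2014}; the factor $1+\theta^2$ also appears in the Hermitian bound
\cite[Theorem~1]{bamo:2026}. The $(2,1)$ blocks of $P$ and $Q$ are
$X=\Gamma(I+\Gamma^{\HH}\Gamma)^{-1}$ and $Y=\Omega(I+\Omega^{\HH}\Omega)^{-1}$. The
$(2,1)$ blocks of \eqref{eq:PM} and of its conjugate transpose say that $X$ and $Y$ solve
\eqref{eq:sylv} with
\begin{align*}
S&=E_{21}(Q_{11}-\tfrac12I)-(P_{22}-\tfrac12I)E_{21},\\
T&=E_{12}^{\HH}(P_{11}-\tfrac12I)-(Q_{22}-\tfrac12I)E_{12}^{\HH}.
\end{align*}
Each matrix in parentheses has spectral norm at most $\frac12$. Therefore
$\|S\|_{\UI}\le\|E_{21}\|_{\UI}$, $\|T\|_{\UI}\le\|E_{12}\|_{\UI}$, and
$\|(S,T)\|\le\|(E_{21},E_{12}^{\HH})\|$. Since $\Gamma=X(I+\Gamma^{\HH}\Gamma)$ and
$\Omega=Y(I+\Omega^{\HH}\Omega)$, Lemma~\ref{lm:sylv} gives \eqref{eq:int-bd}, and with it
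\eqref{eq:int-pair} for the constant $1.82$. The other cases of \eqref{eq:int-pair} follow
from the bound $\|(X,Y)\|\le c\,\|(S,T)\|/\ud$ of \cite[Lemma~3.1]{litz:2024}.
\end{proof}

For every solution, $\|\check U_1-U_1\|_{\UI}\le\|\Gamma\|_{\UI}$ and
$\|\check V_1-V_1\|_{\UI}\le\|\Omega\|_{\UI}$, and $\check G_1$ and $\check G_2$ are given
by the formulas in \cite[Theorem~3.1]{litz:2024}. The proofs of these facts use no
smallness condition, so they apply to the solutions above.

\section{Discussions}\label{sec:disc}
Consider first the dominant case. Since $\kappa_0\le\eps^2/(2\ud^2)\le\kappa_2/2$,
condition \eqref{eq:LTZ-cond} implies $\kappa_0<1/8$ and
$$
\chi(\kappa_0)\le\frac1{1-\kappa_2/2}\le\frac2{1+\sqrt{1-4\kappa_2}}.
$$
So Corollary~\ref{cor:dom} improves both the condition and the bound of
Theorem~\ref{thm:LTZ}, in every norm. When $\beta=0$ we have $\kappa=\kappa_0$, and so by
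Theorem~\ref{thm:opt} the threshold $\kappa_0=1$ is the best one that can be expressed
through $\eps_1$, $\eps_2$, and $\ud$ alone. The fractions in \eqref{eq:dom-bd} are the
exact first-order terms for
$M=\big[\begin{smallmatrix}\alpha&\eps_1\\ \eps_2&\beta\end{smallmatrix}\big]$.

Cai and Zhang \cite[Theorem~1]{cazh:2018} bound the sines of the angles, in the spectral
and Frobenius norms, by the numerators in \eqref{eq:dom-bd} divided by
$\alpha^2-\beta^2-\min\{\eps_1,\eps_2\}^2$, which they assume to be positive. This
corresponds to allowing only $\tau=0$ and $\tau=1$ in \eqref{eq:eta}.
Theorem~\ref{thm:dom} contains their result, bounds the tangents, and stays finite up to
the threshold.

Applied to $\cM$, the existence theorem of Kostrykin, Makarov, and Motovilov
\cite{komm:2005} requires $\eps^2<2\alpha(\alpha-\beta)$. This is \eqref{eq:dom-cond} on
the line $\eps_1=\eps_2$, so on that line the threshold is theirs. For
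$\eps<\sqrt2\,\ud$, Baranov and Motovilov \cite{bamo:2026} obtain the bound of
Corollary~\ref{cor:dom} for \eqref{eq:pair-1} with $3$ in place of $\chi(\kappa_0)$. In the
same range, Albeverio and Motovilov \cite{almo:2012} obtain the factor $1$ for the spectral
norm, which is better than ours when $\eps_1=\eps_2$.

Now consider interlaced singular values. For $\eps\le\ud$ we have
$\rho^2\le\frac14+\eps^2/\ud^2$. So the region $\rho<1$ contains the square
$\eps<\frac{\sqrt3}2\ud$, and it reaches $\eps=\ud$ on the axes, whereas
\eqref{eq:LTZ-cond} forces $\eps<\ud/(2c)$. Suppose that \eqref{eq:LTZ-cond} holds with
$c=\pi/2$ or $c=\pi$. Then $\eps<\ud/\pi$, and Theorem~\ref{thm:int}(b) gives $\theta<1$.
Solving \eqref{eq:int-pair} for $\theta$ in the spectral norm gives
$$
1+\theta^2\le\frac2{1+\sqrt{1-\pi^2\eps^2/\ud^2}}\le\frac2{1+\sqrt{1-4\kappa_2}}.
$$
In these cases \eqref{eq:int-pair} is therefore at least as sharp as \eqref{eq:LTZ-bd}, and
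it is smaller by a factor of at least $\pi/1.82$ when $c=\pi$. For \eqref{eq:pair-1} with
the Frobenius norm we enlarge the range of validity, but do not claim a smaller bound
within the old range.

Little room is left in the first-order constants. The matrices
$\big[\begin{smallmatrix}1&0\\t&0\end{smallmatrix}\big]$ and
$\big[\begin{smallmatrix}0&t\\0&1\end{smallmatrix}\big]$ have $|\Gamma|=|t|$, so the
coefficient $1$ in \eqref{eq:int-bd} is optimal in either position. For the sum $k_1+k_2$,
take the trace norm and $\delta=1$. By \cite{mcea:1993} and duality, there are finite sets
on which multiplication by $1/(\mu-\nu)$ has norm arbitrarily close to $\pi/2$. If both
sets are moved far to the right, $\nu/(\mu^2-\nu^2)$ approaches half of that kernel. So
\eqref{eq:sylv} has instances with $S=0$, $\|T\|_{\UI}=1$, and $\|X\|_{\UI}$ arbitrarily
close to $\pi/4$. Form the direct sum with the scalar instance $A=S=X=1$, $B=T=Y=0$. Since
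\eqref{eq:sylv} with $(S,T)=(E_{21},E_{12}^{\HH})$ determines $(\Gamma,\Omega)$ to first
order, $1.82$ cannot be replaced in \eqref{eq:int-pair} by any number below $1+\pi/4$.

Finally, we test the condition $\rho<1$ with a two-parameter version of an example in
\cite{komm:2007}. Let $A=\diag(1,3)$, $B=\diag(0,2)$, $E_{12}=\eps_1I$, and
$E_{21}=\eps_2I$, with $\ud=1$. After a permutation, $M$ is the direct sum of
$\big[\begin{smallmatrix}a+1&\eps_1\\ \eps_2&a\end{smallmatrix}\big]$ for $a=0,2$, with
singular values
$$
\tfrac12\Big|\sqrt{(2a+1)^2+(\eps_1-\eps_2)^2}\pm\sqrt{1+(\eps_1+\eps_2)^2}\Big|.
$$
The larger value for $a=0$ overtakes the smaller value for $a=2$ on a curve through
$(\sqrt3/2,\sqrt3/2)$ and $(\sqrt2,0)$. Just beyond these points the first and third
singular values of $M$ belong to the same summand, and no solution satisfies
Theorem~\ref{thm:int}(a). Thus $\rho<1$ is sharp for that statement when $\eps_1=\eps_2$.
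When $\eps_2=0$, the range $\ud\le\eps_1<\sqrt2\,\ud$ is undecided.

\section{Concluding Remarks}\label{sec:concl}
Conditions on spectral norms suffice for Stewart's decomposition and for separate bounds on
its two rotations in every unitarily invariant norm. For dominant subspaces,
Theorems~\ref{thm:dom} and~\ref{thm:opt} locate the threshold exactly, at
$\eta^2=\alpha^2-\beta^2$. For interlaced singular values, Theorem~\ref{thm:int} weakens
the condition of \cite{litz:2024} and, through Lemma~\ref{lm:mult}, brings the constant
$\pi$ to within two percent of the best possible value.

Three questions remain open: the best uniform factor in place of $1+\sqrt2$, whether $0.82$
can be lowered to $\pi/4$, and the exact threshold for interlaced singular values when
$\eps_1\ne\eps_2$.

\end{document}
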